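\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rpp}{\mathbb{R}^n_{++}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pamp}{\Phi_{\mathrm{amp}}}
\newcommand{\Pjun}{\Phi_{\mathrm{jun}}}
\newcommand{\Pone}{\Phi_{\mathrm{one}}}
\newcommand{\On}{\mathrm{On}}
\newcommand{\Off}{\mathrm{Off}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{\bf A completeness theorem for rational regulatory gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

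\begin{document}
\maketitle

\begin{abstract}
\noindent
Sontag \cite{SontagMM} recently proved that a positive equilibrium of a
Michaelis--Menten network is globally stable, whatever the topology, because the
logarithmic gains of the rate laws never exceed one. We ask what can be built from
other rate laws. We consider networks with basal production and linear decay whose
genes are controlled by gates from a given library, a gate being any bounded quotient
of polynomials with positive coefficients (real exponents are allowed). We show that
the bound on the gain is necessary, as well as sufficient, for all such networks to be
globally stable. The main result is that there are exactly three obstructions to
universality: all gains are at most one, all gates are activating, or all gates have a
single input. If none is present, then every smooth vector field pointing into a ball
is reproduced by some network, up to an arbitrarily small $C^r$ error and a change of
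time unit, on an invariant manifold which attracts every positive solution. The decay
rates may be prescribed, and may all be equal. This applies to additive repression with
any Hill exponent larger than one, and also to a single non-cooperative site shared by
an activator and a repressor. The networks may be large, and the dynamics that we
construct is slow and of small amplitude.
\end{abstract}

\section{Introduction}

Blanchini, Breda, Giordano and Liessi \cite{BBGL} discovered that a positive
equilibrium of a network with additive Michaelis--Menten interactions is stable for
every topology and all parameter values. Sontag \cite{SontagMM} made this result
global, and isolated the property of the rate laws which is responsible: their total
logarithmic gain is below one, so that the system contracts Thompson's metric. He also
pointed out that the gain condition can fail without any cooperativity, when two
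proteins compete for one promoter, and that such a system may be bistable
\cite{Sontag2609}, although it need not be.

These are statements about a collection of \emph{parts}, and not about a particular
network. They suggest a general question. Given a library of regulatory mechanisms,
what dynamics can be obtained by wiring them together? Two other restrictions which
are independent of the wiring are classical. If all the parts are activating, the
networks are cooperative and have no attracting periodic orbits \cite{Hirsch,Smith}.
If each part has only one input, the feedback loops are disjoint rings, which for
monotone parts obey a Poincar\'e--Bendixson theorem \cite{MPS}. One might expect many
more restrictions of this sort, for example for libraries whose gain exceeds one only
slightly, or which involve no cooperative binding.

This paper shows that, for bounded rational rate laws (real exponents allowed) with
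basal production and linear decay, the list is already complete. A library which is not
contracting, not activating and not single-input is \emph{universal}: any smooth
dynamics on a trapping ball, in any dimension, is, after an arbitrarily small
perturbation and a change of time unit, the asymptotic dynamics of \emph{all} the
positive solutions of some network (Theorem~\ref{thm:main}). No gene needs to regulate
itself, and the decay rates can be prescribed at will. The statement has the form of
Post's criterion for a set of Boolean gates to be complete \cite{Post}, with three
exceptional classes in place of five. We also show that contracting libraries are the
only ones whose networks are all globally stable (Theorem~\ref{thm:stable}), and that
an activating library which is in neither of the other two classes still contains all
dynamics, on invariant manifolds that need not attract (Theorem~\ref{thm:act}). For
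the equations of \cite{BBGL}, with Hill exponent $p$ in place of $1$, the change at
$p=1$ is therefore as abrupt as it could be (Corollary~\ref{cor:hill}).

Universality has been proved before for particular classes of equations, for
instance by Smale \cite{Smale} and Pol\'a\v{c}ik \cite{Polacik}, and for recurrent neural
networks by Funahashi and Nakamura \cite{FN}. For gene networks, the closest result is
that of Vakulenko and Radulescu \cite{VR}, who use sigmoids of weighted sums, with
arbitrary real weights, and two groups of genes with widely separated decay rates.
Doty, Latifi and Soloveichik \cite{DLS} simulate polynomial systems with a common decay
rate, using Laurent polynomials as production rates. They ask how far the production
rates may be restricted, and mention Hill functions in particular. For universality
of discrete networks built from a set of gates, see \cite{RWT}. In our setting the
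rate laws are given, so there are no free weights, and no separation of decay rates is
available. We obtain both from the contraction theorem of \cite{SontagMM} itself,
applied to a small network that sits exactly on the boundary of its hypothesis.

\section{The model}

A \emph{posynomial} is a nonempty finite sum of monomials
$c\,u_1^{\alpha_1}\cdots u_q^{\alpha_q}$ with $c>0$ and real exponents. A \emph{gate}
with $q\ge1$ inputs is a bounded function $\varphi:(0,\infty)^q\to(0,\infty)$ which is a
quotient of two posynomials. Michaelis--Menten and Hill functions are gates, and so are
sums and products of gates, and the rate laws of thermodynamic promoter models
\cite{Bintu}. A \emph{library} $\F$ is any set of gates. An \emph{$\F$-network} is a
system on $\Rpp=(0,\infty)^n$, for some $n$, of the form
\begin{equation}
\dot x_i\;=\;-\,d_ix_i+f_i(x),\qquad
f_i(x)\;=\;b_i+a_i\,\varphi_i\Bigl(\frac{x_{j(i,1)}}{k_{i1}},\dots,
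\frac{x_{j(i,q_i)}}{k_{iq_i}}\Bigr),\qquad \varphi_i\in\F ,
\label{eq:sys}
\end{equation}
with positive constants $d_i,b_i,a_i,k_{il}$. We also allow \emph{constitutive} genes,
for which $f_i\equiv b_i$. The gene $j(i,l)$ is the \emph{regulator} in slot $l$ of
gene $i$. The choice of gates and regulators is the \emph{wiring}. It is \emph{simple}
if the regulators of each gene are distinct from each other and from the gene itself.

We will be concerned with three properties that a library may have:
\begin{itemize}\itemsep1pt
\item[(C)] \emph{contracting}: $\sum_l u_l\,|\partial_l\varphi(u)|\le\varphi(u)$ for
all $\varphi\in\F$ and all $u$;
\item[(A)] \emph{activating}: $\partial_l\varphi(u)\ge0$ for all $\varphi\in\F$, all
$l$ and all $u$;
\item[(S)] \emph{single-input}: each $\varphi\in\F$ depends on at most one of its
arguments.
\end{itemize}
The ratio $\sum_l u_l|\partial_l\varphi|/\varphi$ is the \emph{gain} of $\varphi$ at
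$u$. Property (C) is the non-strict form of condition (H3$'$) of \cite{SontagMM}.

Next we say what is meant by arbitrary dynamics. Let $\Ball$ be the closed Euclidean
unit ball of $\R^m$, for any $m\ge1$. A \emph{target} $(X,r,\varepsilon)$ consists of a
smooth vector field $X$ on $\Ball$ which points inward, meaning that $w\cdot X(w)<0$
when $|w|=1$, an integer $r\ge1$, and a number $\varepsilon>0$. A network \emph{embeds}
the target if there are an inward-pointing vector field $Y$ with
$\|Y-X\|_{C^r(\Ball)}<\varepsilon$, a $C^r$ embedding $E:\Ball\to\Rpp$, and a constant
$\tau>0$, such that $E$ maps solutions of $\dot w=\tau Y(w)$ to solutions of
\eqref{eq:sys}. The network \emph{realizes} the target if, in addition, for
\emph{every} solution $x(t)$ in $\Rpp$ there is a solution $w(t)\in\Ball$ of
$\dot w=\tau Y(w)$, defined for all large $t$, with
\[
|x(t)-E(w(t))|\;\to\;0\quad\text{exponentially as }t\to\infty .
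\]
In that case every $\omega$-limit set of the network is the image of one of $Y$.
Moreover, any given hyperbolic equilibrium, periodic orbit or strange attractor of $X$
persists in $Y$ when $\varepsilon$ is small. We call $\F$ \emph{universal} if every
target is realized by some $\F$-network.

It is convenient to work with $y=\log x$. (Scalar functions of vectors, including
powers, are always applied coordinatewise.) Then \eqref{eq:sys} becomes
\begin{equation}
\dot y_i\;=\;G_i(y)\;:=\;d_i\bigl(e^{\Psi_i(y)-y_i}-1\bigr),
\qquad \Psi_i(y):=\log\bigl(f_i(e^y)/d_i\bigr).
\label{eq:log}
\end{equation}
Each $\Psi_i$ is bounded. If $|\Psi_i|\le R$ for all $i$, the cube $|y|_\infty\le R+1$
is forward invariant and every solution enters it. The equilibria are the fixed points
of $\Psi$, and there is at least one by Brouwer's theorem.

For a gate $\varphi$, a number $b>0$ and a point $\xi\in(0,\infty)^q$, define the
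\emph{normalized gate}
\[
\Phi_{\varphi,b,\xi}(y_1,\dots,y_q)\;:=\;
\log\frac{b+\varphi(\xi_1e^{y_1},\dots,\xi_qe^{y_q})}{b+\varphi(\xi)} .
\]
Whatever the value of $d_i$, we can choose $a_i,b_i,k_{il}$ so that $\Psi_i$ is any
given normalized gate, evaluated at the regulators of $i$, plus any given constant. We
will describe networks in this way. To \emph{freeze} a slot means to fill it with a new
constitutive gene having $\Psi\equiv0$.

\section{The key observation}

The first two lemmas are a weighted form of the argument in \cite{SontagMM}, with one
addition: for analytic rate laws, the bound on the gain need not be strict.

\begin{lemma}\label{lem:strict}
Let $\Phi:\R^q\to\R$ be bounded and real analytic, with $|\nabla\Phi|_1\le\lambda$
everywhere, where $\lambda>0$. Then $|\Phi(y)-\Phi(y')|<\lambda|y-y'|_\infty$ whenever
$y\ne y'$.
\end{lemma}

\begin{proof}
The derivative of $t\mapsto\Phi(y'+t(y-y'))$ has modulus at most
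$\lambda|y-y'|_\infty$. If the conclusion failed, this derivative would be a nonzero
constant on $[0,1]$, and hence on $\R$ by analyticity. Then $\Phi$ would be unbounded.
\end{proof}

\begin{lemma}\label{lem:gas}
Let $\|y\|:=\max_i|y_i|/\omega_i$, with weights $\omega_i>0$. Suppose that $\Psi$ is
$C^1$, that $\Psi(0)=0$, and that $|\Psi_i(y)|<\omega_i\|y\|$ for all $i$ and all
$y\ne0$. Then the origin is globally asymptotically stable for \eqref{eq:log}.
\end{lemma}

\begin{proof}
If $y\ne0$ and the index $i$ attains the maximum, then $|\Psi_i(y)|<|y_i|$, so that
$y_i\dot y_i<0$. Thus $\|y(t)\|$ has negative upper Dini derivative along every nonzero
solution. This gives stability and boundedness. The norm is constant on any
$\omega$-limit set, which must therefore be $\{0\}$.
\end{proof}

The observation is that these lemmas remain useful for gates which are \emph{not}
contracting. If a gate is operated at the point where its gain is largest, then its
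local gain is a global Lipschitz constant. A loop of such gates can then be neutrally
stable to first order, and yet globally stable. The largest gain may only be approached
at infinity, as happens for competitive promoters, so we allow limits.

\begin{lemma}\label{lem:extremal}
\emph{(a)} Suppose that \emph{(C)} fails. Then there is $\lambda^*>1$ with the
following property. For each $\lambda\in(0,\lambda^*)$ there is a bounded analytic
function $\Pamp$ on some $\R^q$, with $\Pamp(0)=0$ and
\[
|\nabla\Pamp(y)|_1\;\le\;|\nabla\Pamp(0)|_1\;=\;\lambda\qquad\text{for all }y .
\]
It belongs to a family $\Pamp(y;\nu)$, analytic near $\R^q\times\{0\}$, with a
finite-dimensional parameter $\nu$ and $\Pamp(\cdot\,;0)=\Pamp$. For some sequence
$\nu_1,\nu_2,\ldots\to0$, the functions $\Pamp(\cdot\,;\nu_k)$ are uniformly bounded
normalized gates, all obtained from one $\varphi\in\F$.

\emph{(b)} Suppose that \emph{(S)} fails. Then there is a function $\Pjun(y_1,y_2)$,
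obtained from a normalized gate by setting all but two arguments to zero, such that
both partial derivatives are nonzero at the origin and
\[
|\partial_1\Pjun(y_1,0)|\;\le\;|\partial_1\Pjun(0,0)|\;=:\;\lambda_0
\qquad\text{for all }y_1 .
\]
\end{lemma}

\begin{proof}
(a) Let $\varphi=N/D\in\F$ have gain larger than one somewhere, and put
$\tilde\varphi(y)=\varphi(e^y)$. The gradients of $\log N(e^y)$ and $\log D(e^y)$ are
convex combinations of exponent vectors, and $\varphi$ is bounded, so
$\nabla\tilde\varphi$ is bounded. Let
\[
\Lambda(b)\;:=\;\sup_y\frac{|\nabla\tilde\varphi(y)|_1}{b+\tilde\varphi(y)},\qquad b>0 .
\]
This function is continuous, since $(b/b')\Lambda(b)\le\Lambda(b')\le\Lambda(b)$ for
$b\le b'$. It tends to $0$ as $b\to\infty$, and $\lambda^*:=\sup\Lambda>1$. Given
$\lambda$, pick $b$ with $\Lambda(b)=\lambda$, and points $\xi^k=e^{y^k}$ at which the
supremum is approached.

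Write $\varphi(\xi^k_1u_1,\dots,\xi^k_qu_q)=N_k(u)/D_k(u)$, using the monomials of $N$
and $D$, and normalizing so that the coefficients of $D_k$ add up to one. The
coefficients of $N_k$ add up to $\varphi(\xi^k)\le\sup\varphi$. Along a subsequence, all
the coefficients converge, and the limit of $D_k$ is again a posynomial. Let $\nu$
denote the deviation of the coefficients from their limits. The formula for
$\Phi_{\varphi,b,\xi^k}$ in terms of these coefficients defines the family
$\Pamp(y;\nu)$. For each $k$ we have $|\Pamp(\cdot\,;\nu_k)|\le\log(1+\sup\varphi/b)$ and
$|\nabla\Pamp(\cdot\,;\nu_k)|_1\le\lambda$, and these bounds pass to the limit. Equality
holds at $y=0$ in the limit, by the choice of $\xi^k$.

(b) Some gate depends on at least two arguments. By analyticity there is a point where
two of its partial derivatives, say the first two, are both nonzero. Write the gate in
logarithmic variables and fix all arguments but the first at that point. Let $g(t)$ be
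the resulting function, and $g_2(t)$ the derivative of the gate in its second variable
along the same line. Then $g$ is not constant, and $g_2$ has at most countably many zeros.

As $t\to+\infty$ we have $g(t)\sim ce^{\alpha t}$ and $g'/g\to\alpha$ for some $\alpha$,
and $\alpha\le0$ since $g$ is bounded. So $g'\to0$, and likewise at $-\infty$. Hence, for
each $b>0$, the function $|g'|/(b+g)$ attains a positive maximum at some $t_b$. At that
point $g''\,(b+g)=(g')^2\ne0$, so $t_b$ determines $b$. There are thus uncountably many
points $t_b$, and we may pick one with $g_2(t_b)\ne0$. Normalizing the gate there, with
this $b$, gives $\Pjun$.
\end{proof}

We call genes with these two rate laws \emph{amplifiers} and \emph{junctions}.

\section{Structural stability and the three obstructions}

\begin{theorem}[structurally stable libraries]\label{thm:stable}
For a library $\F$, the following are equivalent:
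\begin{enumerate}\itemsep1pt
\item[(a)] $\F$ is contracting;
\item[(b)] every $\F$-network has an equilibrium that is globally asymptotically stable
on $\Rpp$;
\item[(c)] every $\F$-network with simple wiring and equal decay rates has only one
equilibrium in $\Rpp$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (a) we have $|\nabla\Psi_i|_1\le1$ for all $i$. Translating an equilibrium to the
origin and applying Lemmas~\ref{lem:strict} and~\ref{lem:gas}, with unit weights, gives
(b). Clearly (b) implies (c).

Suppose that (a) fails. Then some normalized gate $\Phi$ has $|\nabla\Phi(0)|_1>1$.
Choose signs $s_l=\pm1$ so that $g(t):=\Phi(s_1t,\dots,s_qt)$ has $g'(0)>1$. Since $g$
is bounded, there is $t_0>0$ with $g(t_0)-g(-t_0)=2t_0$. Take genes $(j,s)$, where $j$ is
an integer modulo $q+1$ and $s=\pm1$. Fill slot $l$ of $(j,s)$ with $(j+l,\,ss_l)$, and
give every gene the rate law $\Phi-\frac12(g(t_0)+g(-t_0))$. The wiring is simple, and
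both $y_{(j,s)}=st_0$ and $y_{(j,s)}=-st_0$ are equilibria.
\end{proof}

A single local feature is forbidden by all three properties.

\begin{proposition}\label{prop:obst}
Suppose that $\F$ satisfies \emph{(C)}, \emph{(A)} or \emph{(S)}, and that an
$\F$-network has exactly one equilibrium $\bar x\in\Rpp$. Then the Jacobian at $\bar x$
has no positive real eigenvalue.
\end{proposition}

\begin{proof}
Under (C), this follows from Theorem~\ref{thm:stable}.

Under (A), the flow preserves the coordinatewise order \cite{Smith}. Given
$x(0)\ge\bar x$, pick $c\ge x(0)$ with $c_i>\sup f_i/d_i$. The vector field is negative
at $c$, so the solution from $c$ is nonincreasing. It stays above $\bar x$, so it
converges to a positive equilibrium, which must be $\bar x$. By comparison,
$x(t)\to\bar x$. Thus $\bar x$ attracts an open set. If there were a positive
eigenvalue, the points attracted to $\bar x$ would lie in countably many backward images
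of a centre-stable manifold, and would form a set of measure zero.

Under (S), each $f_i$ depends on at most one coordinate. The graph of these dependencies
consists of disjoint cycles and of genes with constant $f_i$, with trees growing out of
both. The Jacobian is block triangular, and a gene which is not on a cycle contributes
the eigenvalue $-d_i$. So an eigenvalue $s>0$ satisfies
$\prod(s+d_i)=\prod f_i'(\bar x)$, with both products taken over some cycle. The
composition of the maps $f_i/d_i$ around this cycle then has derivative larger than one
at its fixed point. It is bounded, so it has a second, larger, fixed point. Propagating
that value around the cycle and down its trees gives a second equilibrium.
\end{proof}

\section{A critical cell}

In this section and the next, we assume that $\F$ is neither contracting nor
single-input. We first build a globally stable system with one neutral direction. It
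uses the limiting rate law $\Pamp$; we will return to actual gates by varying $\nu$.

Choose an integer $T\ge1$ so large that $\lambda:=\lambda_0^{-1/T}<\lambda^*$, and take
$\Pamp$ for this $\lambda$. Freeze the slots in which its derivative at $0$ vanishes.
Let $\gamma_1,\dots,\gamma_q$ be the remaining partial derivatives at $0$, so that
$\sum_l|\gamma_l|=\lambda$, and let $\gamma_0:=\partial_1\Pjun(0,0)$. Consider genes
$(k,j,s)$, with \emph{layer} $k\in\{0,\dots,T\}$, $j\in\{1,\dots,q\}$ and $s=\pm1$, wired
as follows:
\begin{itemize}\itemsep1pt
\item for $k\ge1$, the gene $(k,j,s)$ is an amplifier, with $(k-1,\,l,\,s\sgn\gamma_l)$
in slot $l$;
\item the gene $(0,j,s)$ is a junction, with $(T,\,j,\,s\sgn\gamma_0)$ in its first slot,
and its other slots frozen.
\end{itemize}
For now, frozen arguments are just set to zero. Take a minimal nonempty set of these
genes which contains the regulators of each of its members, and call it the \emph{cell}.
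By minimality it is strongly connected. It contains a junction $o=(0,j,s)$, which we
call the \emph{port}. Since the wiring is symmetric under $s\mapsto-s$, we may assume
that $s=1$.

\begin{proposition}\label{prop:cell}
There are an odd integer $K\ge3$ and a number $\kappa>0$ such that, for every choice of
decay rates, the cell $\dot y=G(y)$ has the following properties.
\begin{enumerate}\itemsep1pt
\item[(a)] The origin is globally asymptotically stable.
\item[(b)] The Jacobian at the origin has a simple eigenvalue $0$, and its other
eigenvalues have negative real part. There are right and left null vectors $V$ and $\pi$
with $V_o=1$, $\pi V=1$ and $\pi_o>0$.
\item[(c)] There is an analytic curve $y(\zeta)=\zeta V+O(\zeta^2)$ along which
$G_g=0$ for $g\ne o$, while $G_o=-d_o\kappa\,\zeta^K+O(\zeta^{K+1})$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Give the genes of layer $k$ the weight $\lambda^k$. Since $\lambda_0\lambda^T=1$,
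Lemmas~\ref{lem:strict} and~\ref{lem:extremal} show that
\begin{equation}
|\Psi_g(y)|\;<\;\omega_g\|y\|\qquad\text{for every gene $g$ and all }y\ne0 .
\label{eq:cellstrict}
\end{equation}
(If all the regulators of $g$ are at zero, the left side vanishes.) Now apply
Lemma~\ref{lem:gas}.

(b) Let $L:=\mathrm D\Psi(0)$, so that the Jacobian is $\diag(d)(L-I)$. Put
$V_{(k,j,s)}:=s\lambda^k$ and $Q:=\diag(V)^{-1}L\diag(V)$. The nonzero entries of $Q$ are
$|\gamma_l|/\lambda$ in the row of an amplifier, and $1$ in the row of a junction. So $Q$
is an irreducible stochastic matrix, and the Jacobian is similar to $\diag(d)(Q-I)$, the
generator of an irreducible Markov chain. The claim follows from the Perron--Frobenius
theorem; the numbers $\pi_gV_g>0$ are the stationary probabilities.

(c) By irreducibility, $I-Q$ becomes invertible when the row and column $o$ are deleted,
and hence so does $I-L$. The equations $y_g=\Psi_g(y)$ for $g\ne o$, together with
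$y_o=\zeta$, therefore define an analytic curve $y(\zeta)$ through the origin, which does
not depend on the decay rates. Its tangent is $V$, because $LV=V$. For the same reason,
$\varrho(\zeta):=\Psi_o(y(\zeta))-\zeta$ satisfies $\varrho'(0)=0$.

Let $\zeta\ne0$. By \eqref{eq:cellstrict}, the norm of $y(\zeta)$ is not attained at any
$g\ne o$, so it equals $|\zeta|$. Then \eqref{eq:cellstrict} for $g=o$ gives
$\zeta\varrho(\zeta)<0$. Since $\varrho$ is analytic,
$\varrho(\zeta)=-\kappa\zeta^K+O(\zeta^{K+1})$ with $\kappa>0$ and $K$ odd, and $K\ge3$
because $\varrho'(0)=0$. Finally, $G_o=d_o(e^{\varrho}-1)$ along the curve.
\end{proof}

\section{Weakly coupled cells}

We use the centre manifold theorem in the following form \cite{Carr,Vanderbauwhede}. Let
$\dot y=G(y;\mu)$ be smooth, with $G(0;0)=0$. Suppose that $J=\mathrm D_yG(0;0)$ has a
semisimple eigenvalue $0$ of multiplicity $M$, and that its other eigenvalues have
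negative real part. Let $V$ and $\Pi$ be matrices with $JV=0$, $\Pi J=0$ and
$\Pi V=I_M$. Then for each finite $\ell$ there is a $C^\ell$ map $H(z,\mu)$, defined near
$(0,0)$, with $\Pi H(z,\mu)=z$, $H(0,0)=0$ and $\mathrm D_zH(0,0)=V$, such that:
\begin{enumerate}\itemsep1pt
\item[(M1)] $H(\cdot,\mu)$ maps solutions of
$\dot z=F(z,\mu):=\Pi\,G(H(z,\mu);\mu)$ to solutions;
\item[(M2)] there is a neighbourhood of $y=0$, the same for all small $\mu$, such that
any solution which remains in it for large $t$ converges exponentially to a solution
$H(z(t),\mu)$; in particular, the equilibria near $0$ lie on the manifold;
\item[(M3)] at $\mu=0$, a smooth graph over $z$ which is tangent to $V$ at the origin, and
satisfies the invariance equation up to $O(|z|^K)$, differs from $H(z,0)$ by $O(|z|^K)$.
\end{enumerate}

Fix $M$ and a sign pattern $S\in\{-1,0,1\}^{M\times M}$. If $\F$ is activating, we require
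$S\ge0$. Let $\Pone$ be a normalized gate with all slots but one frozen and with
$\Pone'(0)\ne0$. If $\F$ is not activating, we choose it so that $\Pone'(0)<0$.

Take $M$ copies of the cell, with ports $o_1,\dots,o_M$, and give all the amplifiers the
rate law $\Pamp(\cdot\,;\nu)$. For each $i$, add the following genes:
\begin{itemize}\itemsep1pt
\item a constitutive \emph{bias} gene, with $\Psi\equiv\theta_i$;
\item for each $j$ with $S_{ij}\ne0$, a \emph{tap} gene regulated by $o_j$, with
$\Psi=\log\bigl(1-\theta_{ij}+\theta_{ij}\,e^{\Pone(y_{o_j})}\bigr)$;
\item a chain which starts at the bias gene and continues with one junction for each
tap, this junction being regulated by the previous gene of the chain and by the tap.
\end{itemize}
The last gene of the chain is put in the second slot of $o_i$, which is no longer frozen.
All other frozen slots are filled by constitutive genes.

Let $p_{ij}$ be $\Pone'(0)$ times the product of the derivatives, at the origin, of the
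rate laws along the path from the tap to $o_i$. It is nonzero. If its sign is not $S_{ij}$,
we correct this by inserting one more gene, with rate law $\Pone$, directly after the tap.
If $\F$ is activating then all the factors are positive, and no correction is needed.
The resulting wiring is simple, and does not depend on the decay rates.

The system is an $\F$-network if $0<\theta_{ij}<1$ for all taps and $\nu$ is one of the
$\nu_k$. We call such parameters \emph{admissible}. On compact sets of states, the formulas
define a smooth family for all small parameters, admissible or not.

\begin{proposition}\label{prop:reduce}
Fix any decay rates and any $\ell\ge K+2$. After a linear change of parameters, this
family can be indexed by $\mu=(A,c,\nu)$, where $c\in\R^M$ and $A$ is an $M\times M$ matrix
which vanishes where $S$ does. A small $\mu$ is admissible when $\sgn A=S$ and
$\nu\in\{\nu_k\}$. There is a $C^\ell$ centre manifold $H$ such that:
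\begin{enumerate}\itemsep1pt
\item[(a)] the reduced equation is
\begin{equation}
\dot z\;=\;-z^K+Az+c+\mathcal R(z,\mu),
\label{eq:reduced}
\end{equation}
where
\begin{equation}
|\mathcal R|\;\le\;C\Bigl(|z|^{K+1}+|A|\,|z|\,\bigl(|z|+|A|\bigr)
+|c|\,\bigl(|z|+|A|+|c|\bigr)+|\nu|\Bigr);
\label{eq:rem}
\end{equation}
\item[(b)] given $\rho>0$, for all sufficiently small admissible $\mu$, every solution
$y(t)$ of the network converges exponentially to $H(z(t),\mu)$, for some solution of
\eqref{eq:reduced} with $|z(t)|\le\rho$ for all large $t$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1 (zero parameters).} Call the genes outside the cells auxiliary. When all
parameters vanish, the taps have $\Psi\equiv0$. The auxiliary genes then form an autonomous
system without cycles, whose origin is globally asymptotically stable and whose
eigenvalues are the numbers $-d_g$. It drives the cells, which are globally asymptotically
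stable when the auxiliary genes are at zero. A cascade of two globally asymptotically stable
systems is globally asymptotically stable if all its solutions are bounded \cite{SS}, and
this is the case here.

The Jacobian $J$ is block triangular, so by Proposition~\ref{prop:cell}(b) it satisfies the
hypothesis of the centre manifold theorem. As column $i$ of $V$ we take $\alpha_i$ times the
right null vector of cell $i$, extended by zero. As row $i$ of $\Pi$ we take the left null
vector of $J$ which equals $\pi/\alpha_i$ on cell $i$ and vanishes on the other cells. Here
$\pi$ is the left null vector of cell $i$, and $\alpha_i>0$ is chosen so that
$\pi_{o_i}d_{o_i}\kappa\,\alpha_i^{K-1}=1$.

\emph{Step 2 (the parameters).} Each auxiliary gene $g$ regulates exactly one gene $g'$.
Column $g$ of the equation $\Pi J=0$ therefore reads
\[
\Pi_{ig}\,d_g\;=\;\Pi_{ig'}\,d_{g'}\,\frac{\partial\Psi_{g'}}{\partial y_g}(0).
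\]
So if the path from $g$ ends at $o_i$, then $\Pi_{ig}d_g$ is $\Pi_{io_i}d_{o_i}>0$ times the
product of the derivatives along that path, and the other entries in column $g$ of $\Pi$
vanish. At $y=0$, the derivative of $G$ with respect to $\theta_i$ has a single nonzero
entry, at the $i$th bias gene. Hence $c:=\Pi\sum_i\theta_i\,\partial_{\theta_i}G(0;0)$ has
$c_i$ equal to a nonzero multiple of $\theta_i$.

Now keep only the parameters $\theta_{ij}$. The origin is still an equilibrium. Its Jacobian
$J(\theta)$ is affine in these parameters, and differs from $J$ only in the rows of the taps.
Since $V$ vanishes on the auxiliary genes, $A:=\Pi J(\theta)V$ has entries
\[
A_{ij}\;=\;\Pi_{io_i}d_{o_i}\,\alpha_j\,p_{ij}\,\theta_{ij}
\]
where $S_{ij}\ne0$, and zero elsewhere. The coefficient of $\theta_{ij}$ has sign $S_{ij}$.
This is the required change of parameters.

\emph{Step 3 (the expansion).} Let $\mu=0$. Put cell $i$ at the point $y(\alpha_i\zeta_i)$ of
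Proposition~\ref{prop:cell}(c), and the auxiliary genes at zero. This gives a surface
$\hat y(\zeta)$, tangent to $V$, which is a graph over $z=\Pi\hat y(\zeta)=\zeta+O(|\zeta|^2)$.
The vector field is $O(|z|^K)$ on it, so (M3) gives $H(z,0)=\hat y(\zeta)+O(|z|^K)$. As
$\Pi\,\mathrm D_yG(y;0)=O(|y|)$, we obtain
\[
F(z,0)\;=\;\Pi\,G(\hat y(\zeta);0)+O(|z|^{K+1})\;=\;-z^K+O(|z|^{K+1}).
\]
Next let $\mu=(A,0,0)$. Since $y=0$ is an equilibrium, $H(0,\mu)=0$ and $F(0,\mu)=0$ by (M2).
Using $\Pi J=0$,
\[
\mathrm D_zF(0,\mu)\;=\;\Pi\,\bigl(J(\theta)-J\bigr)\bigl(V+O(|A|)\bigr)\;=\;A+O(|A|^2).
\]
The difference $F(z,(A,0,0))-F(z,0)$ vanishes when $z=0$ and when $A=0$. By Taylor's formula
it is therefore $Az+O\bigl(|A||z|(|z|+|A|)\bigr)$. Also
$\partial_cF(0,0)=\Pi\,\partial_cG(0;0)=I$, so switching on $c$ adds
$c+O\bigl(|c|(|z|+|A|+|c|)\bigr)$. Switching on $\nu$ adds $O(|\nu|)$. This proves (a).

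\emph{Step 4 (global attraction).} For small admissible $\mu$ the functions $\Psi_g$ are
uniformly bounded, so all solutions eventually remain in one fixed cube. By Step~1 and the
converse Lyapunov theorem, there is a smooth, proper, positive definite function
$\mathcal V$ whose derivative along $G(\cdot\,;0)$ is negative away from the origin. Given
$a>0$, its derivative along $G(\cdot\,;\mu)$ is negative on the compact part of the cube where
$\mathcal V\ge a$, provided that $\mu$ is small. So every solution eventually remains in
$\{\mathcal V\le a\}$. Taking $a$ small and applying (M2) gives (b).
\end{proof}

The small parameters in \eqref{eq:reduced} become arbitrary weights after rescaling. The next
lemma does this in a way that also produces two time scales.

\begin{lemma}\label{lem:scale}
Let $\Delta$ be a diagonal matrix, each of whose diagonal entries is either $1$ or $\eta$. Let
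$B$ be a matrix, affine in $\eta$, with sign pattern $S$ for $\eta>0$, and let $c^0\in\R^M$. Put
\begin{equation}
\delta=\eta^4\delta',\qquad A=\delta^{K-1}\Delta B\Delta^{-1},\qquad
c=\delta^K\Delta c^0,\qquad \nu=\delta^{K+1}\nu',\qquad z=\delta\,\Delta\zeta .
\label{eq:scale}
\end{equation}
In the time variable $\delta^{K-1}t$, equation \eqref{eq:reduced} becomes
\begin{equation}
\zeta'\;=\;-\Delta^{K-1}\zeta^K+B\zeta+c^0+\eta^2\,\widetilde{\mathcal R}(\zeta,\eta,\delta',\nu').
\label{eq:scaled}
\end{equation}
If $\ell>5K+3$, then $\widetilde{\mathcal R}$ is of class $C^{\ell-5K-3}$ for
$(\zeta,\delta',\nu')$ in any given bounded set and $|\eta|$ small, including at $\eta=0$ and at
$\delta'=0$.
\end{lemma}

\begin{proof}
Substitution gives \eqref{eq:scaled}, with last term $\delta^{-K}\Delta^{-1}\mathcal R$. All the
expressions in \eqref{eq:scale} are polynomials in $(\zeta,\eta,\delta',\nu')$, so $\mathcal R$ is a
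$C^\ell$ function of these variables. Since $K\ge3$, we have
$|A|\le C|\delta|^{K-1}/|\eta|\le C'|\delta|$. Hence \eqref{eq:rem} gives
\[
|\mathcal R|\;\le\;C|\delta|^{K+1}/|\eta|\;\le\;C'\,|\delta'|^K|\eta|^{4K+3}.
\]
By Taylor's formula, first in $\delta'$ and then in $\eta$, the function $\mathcal R$ is
$(\delta')^K\eta^{4K+3}=\delta^K\eta^3$ times a function of class $C^{\ell-5K-3}$. It remains to
note that $\eta\Delta^{-1}$ is polynomial in $\eta$.
\end{proof}

\section{An approximation lemma}

Let $\sigma:\R\to\R$ be the inverse of $v\mapsto v+v^K$. We need a version of the approximation
theorem for neural networks which keeps control outside the ball, so that no additional
attractors are created there. The Fourier argument is the usual one; see \cite{HSW}.

\begin{lemma}\label{lem:approx}
For each target $(X,r,\varepsilon)$ there are an integer $m'$, matrices $U\in\R^{m'\times m}$ and
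$W\in\R^{m\times m'}$, and a vector $\beta\in\R^{m'}$, such that
\[
Y_0(w)\;:=\;-w+W\sigma(Uw+\beta)
\]
satisfies $\|Y_0-X\|_{C^r(\Ball)}<\varepsilon$, and $w\cdot Y_0(w)<0$ for all $|w|\ge1$.
\end{lemma}

\begin{proof}
Interpolating between $X$ and $-w$ across a thin shell, extend $X$ smoothly to $\R^m$ so that
$X(w)+w$ has compact support and $w\cdot X(w)\le-c_0|w|^2$ for $|w|\ge1$, with $c_0>0$. Consider
the norm
\[
\|f\|_*\;:=\;\|f\|_{C^r(\Ball)}+\sup_{w\in\R^m}\frac{|f(w)|}{1+|w|}
\]
on the smooth functions for which it is finite. Both conclusions hold as soon as
$\|Y_0-X\|_*<\min(\varepsilon,c_0/2)$. So it is enough to show that the closed linear span
$\mathcal S$ of the functions $\sigma(a\cdot w+t)$, with $a\in\R^m$ and $t\in\R$, contains all smooth
functions of compact support. We may allow complex coefficients, and take real parts at the end.
We will use repeatedly that a uniformly bounded sequence which converges in $C^r$ on compact sets
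also converges in $\|\cdot\|_*$.

The derivative $\sigma'=1/(1+K\sigma^{K-1})$ is even, and decreases from $1$ to $0$ on $[0,\infty)$.
So $\sigma''$ is integrable and not identically zero, and we can pick $\omega\ne0$ with
$\hat c:=\int\sigma''(t)e^{-\mathrm i\omega t}\,dt\ne0$. Each derivative of $\sigma$ is a rational function
of $\sigma$ of negative degree without real poles, so it is bounded and tends to zero at infinity.

Second difference quotients show that $\sigma''(a\cdot w+t)\in\mathcal S$. Riemann sums then show
that $\mathcal S$ contains
\[
\int_{-R}^R\sigma''(a\cdot w+t)\,e^{-\mathrm i\omega t}\,dt
\;=\;e^{\mathrm i\omega\,a\cdot w}\int_{a\cdot w-R}^{a\cdot w+R}\sigma''(t)\,e^{-\mathrm i\omega t}\,dt .
\]
As $R\to\infty$, these functions converge boundedly, and in $C^r$ on compact sets, to
$\hat c\,e^{\mathrm i\omega\,a\cdot w}$. Thus $\mathcal S$ contains all plane waves. Finally, a smooth
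function of compact support is a limit, in the same sense, of Riemann sums of its Fourier
inversion integral.
\end{proof}

\section{Universality}

We will use Fenichel's theorem in the following form \cite{Fenichel,Jones}. Consider
\[
w'=\eta\,P(w,v,\eta),\qquad v'=Q(w,v,\eta).
\]
Suppose that $Q(w,h_0(w),0)=0$, and that $\mathrm D_vQ(w,h_0(w),0)$ has no eigenvalue on the
imaginary axis, for $w$ in a neighbourhood of $2\Ball$. Suppose also that $P$, $Q$ and $h_0$ are
sufficiently smooth, the number of derivatives depending only on $r$. Then:
\begin{enumerate}\itemsep1pt
\item[(F1)] for small $\eta>0$ there is a locally invariant graph $v=h_\eta(w)$ over $2\Ball$, and
$h_\eta\to h_0$ in $C^r$ as $\eta\to0$;
\item[(F2)] if all these eigenvalues have negative real part, there is $\chi>0$, independent of
$\eta$, such that any solution with $|w|\le1$ and $|v-h_0(w)|\le\chi$ for all large times converges
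exponentially to a solution on the graph.
\end{enumerate}
Both statements are uniform in additional parameters ranging over a compact ball, since these can
be counted among the slow variables.

\begin{theorem}[completeness]\label{thm:main}
For a library $\F$ of gates, the following are equivalent:
\begin{enumerate}\itemsep1pt
\item[(a)] $\F$ is universal;
\item[(b)] some $\F$-network has exactly one equilibrium in $\Rpp$, and the Jacobian there has a
positive real eigenvalue;
\item[(c)] $\F$ is not contracting, not activating, and not single-input.
\end{enumerate}
Moreover, if \emph{(c)} holds, then for each target there is a simple wiring such that, for every
choice of the decay rates $d_i>0$, some choice of the constants $a_i,b_i,k_{il}$ realizes the target.
\end{theorem}

\begin{proof}
Assume (a), and consider the planar vector field
\[
X(w)\;=\;\begin{pmatrix}1-3|w|^2&-2|w|^2\\ 2|w|^2&2-3|w|^2\end{pmatrix}w .
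\]
It points inward on the unit circle. The determinant of the matrix is $2-9|w|^2+13|w|^4>0$, so the
origin is the only zero, and its eigenvalues are $1$ and $2$. Any $Y$ close enough to $X$ in $C^1$
also has exactly one zero, with positive real eigenvalues. Take a network realizing such a target.
Each of its equilibria is a limit of points of $E(\Ball)$, so it lies in $E(\Ball)$, and is the image
of a zero of $Y$. Thus there is exactly one, and the eigenvalues of $\tau\,\mathrm DY$ are among those
of its Jacobian. This proves (b). That (b) implies (c) is Proposition~\ref{prop:obst}.

Now assume (c), and fix a target.

\emph{Step 1 (the wiring).} Take $K$ from Proposition~\ref{prop:cell}, and $U,W,\beta$ from
Lemma~\ref{lem:approx}. Let $M=m+m'$, write $\zeta=(w,v)$, and put
\[
\Delta=\begin{pmatrix}\eta I&0\\0&I\end{pmatrix},\qquad
B=\begin{pmatrix}-\eta I&\eta W\\ U&-I\end{pmatrix},\qquad
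c^0=\begin{pmatrix}0\\ \beta\end{pmatrix}.
\]
We use the coupled cells that correspond to the sign pattern of $B$ for $\eta>0$. Fix any decay
rates, and apply Proposition~\ref{prop:reduce} with $\ell$ large in terms of $K$ and $r$. With the
scaling \eqref{eq:scale}, the reduced equation is
\begin{equation}
\begin{aligned}
w'&=\eta\,(-w+Wv)-\eta^{K-1}w^K+e_1,\\
v'&=-v-v^K+Uw+\beta+e_2,
\end{aligned}
\label{eq:fastslow}
\end{equation}
where $(e_1,e_2)=\delta^{-K}\Delta^{-1}\mathcal R$.

\emph{Step 2 (the invariant ball).} By Lemma~\ref{lem:scale}, and since $K\ge3$, Fenichel's theorem
applies to \eqref{eq:fastslow}, uniformly for $|\delta'|,|\nu'|\le1$. Here $h_0(w)=\sigma(Uw+\beta)$, and
the fast eigenvalues are $-1-Kv_j^{K-1}<0$. On the invariant graph we have $w'=\eta Y(w)$, where
$Y\to Y_0$ in $C^r(\Ball)$ as $\eta\to0$. So, for small $\eta$, the field $Y$ points inward and is within
$\varepsilon$ of $X$. When the parameters are admissible, the network embeds the target, with
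\[
E(w)\;=\;\exp H\bigl((\delta\eta\,w,\ \delta\,h_\eta(w)),\,\mu\bigr),\qquad \tau=\eta\,\delta^{K-1}.
\]
The map $E$ is an embedding, because $w$ is a linear function of $\log E(w)$.

\emph{Step 3 (a trapping estimate).} Choose $\gamma\in(0,1)$ such that $w\cdot Y_0(w)<0$ for all
$|w|\ge1-\gamma$. We claim that, for small $\eta$, any bounded solution of \eqref{eq:fastslow} along which
$|e_1|,|e_2|\le\eta^2$ eventually satisfies
\begin{equation}
|w|\le1-\gamma,\qquad |v-h_0(w)|\le\chi .
\label{eq:trap}
\end{equation}
In this step, all constants are independent of $\eta$ and of the solution. Let $\bar w$ and $\bar v$ be
the upper limits of $|w|_\infty$ and $|v|_\infty$. Since $K$ is odd, comparison in each coordinate gives
\[
\bar w\;\le\;\|W\|_\infty\bar v+1,\qquad
\bar v\;\le\;\sigma\bigl(\|U\|_\infty\bar w+|\beta|_\infty+1\bigr).
\]
As $\sigma$ grows sublinearly, it follows that eventually $|w|,|v|\le R_0$, for a constant $R_0\ge1$. Then
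$|w'|=O(\eta)$. Put $u:=v-h_0(w)$. Because $h_0+h_0^K=Uw+\beta$ and $h_0$ is Lipschitz,
\[
u'\;=\;-u-\bigl(v^K-h_0(w)^K\bigr)+O(\eta).
\]
Each coordinate of the bracket has the sign of the corresponding coordinate of $u$, so eventually
$|u|=O(\eta)$. Consequently $w'=\eta\,\bigl(Y_0(w)+O(\eta)\bigr)$. For small $\eta$, the derivative of $|w|^2$
is then negative and bounded away from zero on the compact shell $1-\gamma\le|w|\le R_0$. This proves the
claim.

\emph{Step 4 (all solutions are attracted).} Fix $\eta>0$ small enough for Steps~2 and~3. Let
$0<\delta\le\eta^4$, and pick $\nu=\nu_k$ with $|\nu_k|\le\delta^{K+1}$. For small $\delta$ these parameters are
admissible, and they tend to zero with $\delta$. Since $K+1$ is even, \eqref{eq:reduced} and \eqref{eq:rem}
give constants $\rho,c_1,C_\eta>0$, independent of $\delta$, such that
\[
z\cdot\dot z\;\le\;-c_1|z|^{K+1}+C_\eta\bigl(\delta^{K-1}|z|^2+\delta^K|z|\bigr)
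\qquad\text{for }|z|\le\rho .
\]
The right side is negative for $R_\eta\delta\le|z|\le\rho$, with $R_\eta$ independent of $\delta$.

Let $\delta$ be small, and take any solution of the network. By Proposition~\ref{prop:reduce}(b), it
converges exponentially to some $H(z(t),\mu)$ with $|z(t)|\le\rho$. By the last inequality,
$|z(t)|\le R_\eta\delta$ for large $t$. In that region \eqref{eq:rem} gives $|e_1|,|e_2|\le C'_\eta\delta$, which
is at most $\eta^2$ if $\delta$ is small enough. So \eqref{eq:trap} holds eventually. By (F2), the rescaled
solution converges exponentially to a solution on the invariant graph, and the latter has $w\in\Ball$
for large $t$. Thus the network realizes the target.
\end{proof}

\begin{remark}
Condition (b) says that one planar system is a complete test. A library which can realize the
oscillator used in the proof, to sufficient accuracy in $C^1$, can realize every target in every
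dimension.
\end{remark}

\section{Activating libraries}

The three obstructions are not of the same kind. Contraction excludes complicated invariant sets
altogether. Activation by itself does not, as one would expect from Smale's example \cite{Smale}.

\begin{theorem}[embedding without attraction]\label{thm:act}
Suppose that $\F$ is activating, but is neither contracting nor single-input. Then for each target
there is a simple wiring such that, for every choice of the decay rates, some choice of the other
constants embeds the target.
\end{theorem}

\begin{proof}
Only nonnegative couplings are available, so we produce minus signs by means of unstable cells. Take
$U,W,\beta$ from Lemma~\ref{lem:approx}, and write $U=U^+-U^-$ and $W=W^+-W^-$ with nonnegative matrices.
Use $2(m+m')$ cells, with $\zeta=(w,v,\tilde w,\tilde v)$ and $\Delta=\diag(\eta I,I,\eta I,\eta I)$. Choose
$B\ge0$ and $c^0$ so that \eqref{eq:scaled} reads
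\begin{align*}
w'&=\eta\,(\tilde w+W^+v+W^-\tilde v)+O(\eta^2), &
\tilde w'&=\tilde w+w+O(\eta^2),\\
v'&=-v^K+\tilde v+U^+w+U^-\tilde w+\beta+O(\eta^2), &
\tilde v'&=\tilde v+v+O(\eta^2).
\end{align*}
At $\eta=0$ the fast variables are at rest when $\tilde w=-w$, $\tilde v=-v$ and $v=\sigma(Uw+\beta)$. Their
Jacobian is block triangular. Its diagonal blocks are the identity, for $\tilde w$, and the matrices
$\bigl(\begin{smallmatrix}-Kv_j^{K-1}&1\\1&1\end{smallmatrix}\bigr)$, which have negative determinant. So
there are no imaginary eigenvalues, and (F1) applies. The slow vector field tends to $Y_0$ in $C^r$. Taking
$\eta$ small, $\delta=\eta^4$, and $\nu=\nu_k$ with $|\nu_k|\le\delta^{K+1}$, we conclude as in Step~2 of the
previous proof.
\end{proof}

For a library which contains a gate that really has two inputs, there are thus exactly three
possibilities. If it is contracting, all its networks are globally stable. If it is activating and not
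contracting, every target can be embedded, but no network has an attracting nonconstant periodic orbit
\cite{Hirsch}. In the remaining case, every target can be realized.

\section{Two applications}

We first return to the equations of \cite{BBGL,SontagMM}, keeping only inhibitory terms but allowing a
Hill exponent $p>0$:
\begin{equation}
\dot x_i\;=\;-d_ix_i+b_i+\sum_{j\to i}\frac{a_{ij}}{1+(x_j/k_{ij})^p}.
\label{eq:hill}
\end{equation}
One might think that the size of a network with given dynamics must grow as $p$ decreases to $1$. It
does not.

\begin{corollary}\label{cor:hill}
For each target there is a directed graph, without loops and with at most two edges entering each node,
with the following properties.
\begin{enumerate}\itemsep1pt
\item[(a)] If $p\le1$, then \eqref{eq:hill} has a globally asymptotically stable equilibrium in $\Rpp$ for
all positive values of the constants.
\item[(b)] For every $p>1$ and all decay rates $d_i>0$, there are positive $b_i,a_{ij},k_{ij}$ for which
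\eqref{eq:hill} realizes the target.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) holds for every graph, by \cite{SontagMM} or Theorem~\ref{thm:stable}. For (b), let
$h(u)=1/(1+u^p)$ and apply Theorem~\ref{thm:main} to $\F=\{h(u),\,h(u_1)+h(u_2)\}$. We must check that the
wiring can be chosen independently of $p$. It is determined by the target, the wiring of the cell, the
number $K$, and the signs of the derivatives of $\Pjun$ and $\Pone$.

Writing $e^{2\alpha}=(1+b)/b$, one computes
\[
-\frac{d}{dy}\log\bigl(b+h(e^y)\bigr)\;=\;\frac{p\sinh\alpha}{\cosh\alpha+\cosh(py-\alpha)} .
\]
This has a nondegenerate maximum, equal to $p\tanh(\alpha/2)$, at $y=\alpha/p$. Since $p>1$, we can choose
$b$ so that the maximum is $1$. Put $\xi=e^{\alpha/p}$ and $\Pamp=\Pone=\Phi_{h,b,\xi}$. Then
$\Pamp(y)=-y+\kappa'y^3+O(y^5)$ with $\kappa'>0$. For $\Pjun$, normalize $h(u_1)+h(u_2)$ at a point
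$(\xi,\xi_2)$ with $h(\xi_2)<b$, using the basal term $b-h(\xi_2)$. Then $\Pjun(\cdot,0)=\Pamp$, so
$\lambda_0=\lambda=1$ and we may take $T=1$. The cell consists of two genes repressing each other, and
$\varrho(\zeta)=\Pamp(\Pamp(\zeta))-\zeta=-2\kappa'\zeta^3+O(\zeta^5)$. So $K=3$, and all the signs are negative,
for every $p>1$.
\end{proof}

Cooperativity is not needed, however. Consider the two gates
\[
\frac{1}{(1+u_1)(1+u_2)}\qquad\text{and}\qquad\frac{u_1}{1+u_1+u_2}.
\]
The first describes two independent repressor sites, and has gain larger than one when $u_1u_2>1$. The
second describes an activator and a repressor competing for one site, and has gain larger than one when
$u_2>u_1$. By Theorem~\ref{thm:main}, \emph{each of them is universal by itself}.

More generally, universality can be read off from the list of states of a promoter. Describe a state by
the vector $\alpha\in\{0,1,2,\dots\}^q$ which counts the bound molecules of each regulator. Let $\On$ and
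$\Off$ be disjoint, nonempty, finite sets of transcribing and silent states. Let $\F(\On,\Off)$ consist of
the gates
\[
\varphi(u)\;=\;\sum_{\alpha\in\On}c_\alpha u^\alpha\Big/\sum_{\alpha\in\On\cup\Off}c_\alpha u^\alpha ,
\]
for all choices of positive statistical weights $c_\alpha$.

\begin{corollary}\label{cor:promoter}
Suppose that $q\ge2$ and that no coordinate is constant on $\On\cup\Off$. The library $\F(\On,\Off)$ is
contracting if and only if $|\alpha-\alpha'|_1=1$ for all $\alpha\in\On$ and $\alpha'\in\Off$. It is activating
if and only if $\alpha\ge\alpha'$ for all such pairs. In all other cases it is universal.
\end{corollary}

\begin{proof}
The gradient of $\log\varphi$ with respect to $\log u$ is $(1-\varphi)(\bar\alpha-\bar\alpha')$, where
$\bar\alpha$ and $\bar\alpha'$ are the averages over $\On$ and $\Off$ with weights $c_\alpha u^\alpha$. This gives
sufficiency in the first two statements. For necessity, fix a pair $\alpha,\alpha'$, take $u=(1,\dots,1)$,
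$c_\alpha=t$ and $c_{\alpha'}=1$, and set the other weights equal to $t^2$. As $t\to0$, the gradient tends to
$\alpha-\alpha'$.

For each $l$ there is a pair with $\alpha_l\ne\alpha'_l$. So each $\partial_l\varphi(1,\dots,1)$ is a nonzero
rational function of the weights, and for generic weights none of them vanishes. Thus (S) fails, and
Theorem~\ref{thm:main} gives the last statement.
\end{proof}

For example, take two sites, with the four states $00,10,01,11$. Then NOR, NAND and AND-NOT logic are
universal, while AND and OR are activating. Exclusive OR is contracting: every network built from such
promoters is globally stable, however strongly the two sites cooperate.

\section{Discussion}

For an individual network, the gain condition of \cite{SontagMM} is not necessary for global stability.
Our results show that, for a library of rational gates, it is the exact condition. They also show that
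there is no intermediate regime of moderately complicated behaviour beyond it, as soon as the library
offers some inhibition and some way of combining two signals.

The construction has limitations. It is a perturbation argument, so the realized dynamics is slow, has
small amplitude, and requires carefully tuned constants. We give no bound on the number of genes, and
the theorems say nothing about a prescribed small graph. For single-input libraries we have decided
global stability and excluded universality, but we have not described all the dynamics that can occur.

We end by indicating which ingredients come from earlier work. Lemma~\ref{lem:gas}, and with it the
sufficiency in Theorem~\ref{thm:stable}, is the argument of \cite{SontagMM}. For $K=3$, the leading part
of \eqref{eq:reduced} is the canonical model of Hoppensteadt and Izhikevich \cite{HI} for weakly
connected systems near a multiple cusp. Using a fast hidden layer to impose a vector field on slow
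variables is the method of \cite{VR} and of the earlier work cited there. The new points are the
classification itself and the cell of Proposition~\ref{prop:cell}. That cell exists for every library
outside (C) and (S), and its global stability is what allows a local bifurcation argument to account for
all the solutions of the network.

\end{document}
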